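# The degree of dictatorship in fuzzy Arrovian models with a continuous t-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the aggregation of reflexive, $T$-transitive and $S$-connected fuzzy preferences, in finite or infinite societies, under independence of irrelevant alternatives and unanimity in degrees. For every continuous t-norm $T$ and every t-conorm $S$, each continuous aggregation function is dictatorial to degree $\kappa=\sup\{T(a,b):S(a,b)<1\}$, and this constant is optimal. If $T$ and $S$ are continuous and the function need not be, the optimal constant is $\min\{\kappa,\nu\}$, where $\nu$ is the supremum of the nilpotent elements of $T$. For such $T$ and $S$, individual influence can be made arbitrarily small in finite societies exactly when the law of excluded middle holds.

## 1 Introduction

Arrow's theorem [1] says that, with at least three alternatives, an independent and Paretian aggregation of finitely many rankings has a dictator. Since the eighties, fuzzy preferences have been examined as a way around this conclusion [2, 4, 7, 9]. In the usual models, a t-norm $T$ defines transitivity and a t-conorm $S$ defines connectedness. The outcome depends on both. For instance, the arithmetic mean is an admissible rule for the Łukasiewicz connectives [15], and it is inadmissible for many other pairs.

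Two earlier works treat whole subfamilies of models. Duddy, Perote-Peña and Piggins [6] fix the notion of connectedness and let $T$ vary. Under their versions of independence and unanimity, non-dictatorial rules exist exactly when $T$ has a zero divisor. Raventós-Pujol [16] studies t-conorms without 1-divisors by means of the ultrafilters of Kirman and Sondermann [11], and proposes the classification of all pairs $(T,S)$. He also objects that the usual definition of a dictator attaches great importance to the difference between the degrees $0$ and $10^{-50}$.

That objection affects the classification itself. A rule can be non-dictatorial and still be almost identical to a dictatorship. We therefore ask how far from dictatorship a given model allows a society to be.

We say that an individual $k$ is a dictator *to degree* $\alpha$ if the social preference $R$ always satisfies $T(\alpha,R_k)\le R$ and $T(\alpha,R)\le R_k$. For the Łukasiewicz t-norm, this means $|R-R_k|\le1-\alpha$. In infinite societies an ultrafilter replaces the individual. Our axioms are independence of irrelevant alternatives and unanimity in degrees: if everybody assigns the same degree to a comparison, so does society.

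The main result, Theorem 4.6, determines the degree of dictatorship that cannot be avoided. For a continuous t-norm, any t-conorm and continuous aggregation functions, it is
$$\kappa(T,S)=\sup\{T(a,b):S(a,b)<1\}.$$
For continuous $T$ and $S$ and arbitrary aggregation functions, it is $\min\{\kappa,\nu\}$, where $\nu$ is the supremum of the nilpotent elements of $T$. Neither value depends on the number of individuals (at least two) or of alternatives (at least three).

Two further results accompany it. First, for continuous $T$ and $S$, the influence of every individual can be made arbitrarily small in large finite societies if and only if $\kappa=0$. This condition is the law of excluded middle (Theorem 4.9). Second, a similar bound holds with the strong Pareto axiom of [16] in place of unanimity. For the Łukasiewicz t-norm, Orlovsky's strict preference and $\kappa>2/3$, there is a strong dictator, or an ultrafilter in that role, up to an error $2(1-\kappa)$ (Theorem 5.1).

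The lower bound adapts the pivotal voter argument of Barberà [3] and Geanakoplos [8]. We reverse the individual preferences gradually and stop when the social degree reaches a prescribed value. The use of ultrafilters follows [11, 16]. Quantitative versions of the crisp theorem, such as [13, 17], concern rules which violate the axioms to some extent. Here the axioms hold exactly, and the bounds are uniform over profiles.

Section 2 gives the definitions, and Section 3 the facts about preferences that we need. Section 4 proves the main theorem and treats finite societies. Section 5 deals with the strong Pareto axiom. We close with conclusions and open questions.

## 2 Preliminaries

Throughout, $X$ is a set of at least three alternatives and $N$ is a set of at least two individuals. We fix a t-norm $T$ and a t-conorm $S$ (see [12]), and write $a*b=T(a,b)$. The Łukasiewicz t-norm is $T_L(a,b)=\max\{0,a+b-1\}$.

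**Definition 2.1.** A *preference* is a map $R:X\times X\to[0,1]$ such that, for all $x,y,z\in X$,
$$R(x,x)=1,\qquad R(x,y)*R(y,z)\le R(x,z),\qquad S(R(x,y),R(y,x))=1.$$
The set of preferences is denoted by $\mathcal{FP}$. A *profile* is a family $\mathbf R=(R_i)_{i\in N}\in\mathcal{FP}^N$, and an *aggregation function* is a map $f:\mathcal{FP}^N\to\mathcal{FP}$.

We abbreviate $R[x,y]=(R(x,y),R(y,x))$.

**Definition 2.2.** An aggregation function $f$

- satisfies *independence of irrelevant alternatives* (IIA) if $f(\mathbf R)[x,y]$ depends only on $(R_i[x,y])_{i\in N}$, for all $x,y$;
- is *unanimous* if $f(\mathbf R)(x,y)=a$ whenever $R_i(x,y)=a$ for all $i$;
- is *Arrovian* if it satisfies IIA and is unanimous;
- is *continuous* if each map $\mathbf R\mapsto f(\mathbf R)(x,y)$ is continuous for the distance $\sup_{i,x',y'}|R_i(x',y')-R'_i(x',y')|$.

IIA is taken from [16], and unanimity from [6]. We now give degrees to decisiveness and dictatorship.

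**Definition 2.3.** Let $\alpha\in[0,1]$. A non-empty coalition $A\subseteq N$ is *$\alpha$-decisive* for $f$ if, for all $\mathbf R$, $x$ and $y$,
$$\alpha*\inf_{i\in A}R_i(x,y)\le f(\mathbf R)(x,y)\qquad\text{and}\qquad\alpha*f(\mathbf R)(x,y)\le\sup_{i\in A}R_i(x,y).$$
The function $f$ is *$\alpha$-dictatorial* if some ultrafilter on $N$ consists of $\alpha$-decisive coalitions. Its *degree of dictatorship* $D(f)$ is the supremum of all such $\alpha$.

If $N$ is finite, $f$ is $\alpha$-dictatorial exactly when some singleton $\{k\}$ is $\alpha$-decisive. In particular, $1$-dictatorial means that $f(\mathbf R)=R_k$ for all $\mathbf R$. For finite $N$ and continuous $T$, the number $D(f)$ is the truth value, in the logic of $T$ [10], of the sentence "there is an individual whose preference is always equivalent to the social one".

**Definition 2.4.** An element $a\in[0,1]$ is *nilpotent* if some power $a*\cdots*a$ equals $0$. Let $Z$ be the set of nilpotent elements, which is an interval containing $0$. We put
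$$\nu=\sup Z,\qquad\kappa=\sup\{a*b:S(a,b)<1\}.$$
We call $S$ *closed* if $\{(a,b):S(a,b)=1\}$ is a closed set.

Continuous t-conorms are closed. So are those without 1-divisors, that is, those for which $S(a,b)=1$ forces $a=1$ or $b=1$.

**Example 2.5.** Let $S_q(a,b)=\min\{1,(a^q+b^q)^{1/q}\}$, with $q>0$, be the Yager t-conorms. The case $q=1$ is the Łukasiewicz t-conorm. Direct computation gives the following values.

| $T$ | $\nu$ | $\kappa$ for $S=\max$ | $\kappa$ for $S_1$ | $\kappa$ for $S_q$ |
|---|---|---|---|---|
| minimum | $0$ | $1$ | $1/2$ | $2^{-1/q}$ |
| product | $0$ | $1$ | $1/4$ | $4^{-1/q}$ |
| $T_L$ | $1$ | $1$ | $0$ | $\max\{0,2^{1-1/q}-1\}$ |

## 3 Connected fuzzy preferences

Our arguments involve two or three alternatives at a time. The next lemma, which is [16, Lemma 3.6 and Remark 3.7], justifies this. We will often use it tacitly.

**Lemma 3.1.** *Every preference on a subset $Y\subseteq X$ extends to a preference on $X$.*

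*Proof.* For $y\in Y$ and $w,w'\notin Y$, put $R(y,w)=R(w,w')=1$ and $R(w,y)=0$. Only the inequality $R(x,y)*R(y,z)\le R(x,z)$ needs checking. It is trivial if $z\notin Y$. If $z\in Y$ and its left side is positive, then $y\in Y$ and $x\in Y$, so it holds by hypothesis. ∎

An *opinion* is a pair $p=(u,v)$ with $S(u,v)=1$, and $C$ denotes the set of opinions. The reverse of $p$ is $\bar p=(v,u)$. We write $(u,v)\succeq(u',v')$ if $u\ge u'$ and $v\le v'$. Thus $(0,1)$ is the least opinion, and $(1,1)$ expresses indifference.

A triple $(p,q,r)$ of opinions is a *triangle* if some preference on three alternatives has $R[x,y]=p$, $R[y,z]=q$ and $R[x,z]=r$.

**Lemma 3.2.** *The following triples are triangles:*

1. *$(p,(1,1),p)$ and $(p,\bar p,(1,1))$, for every opinion $p$;*
2. *$(p,\bar p,(\eta,1))$, for $\eta\in[0,1]$ and $p\in\{(1,\eta),(\eta,1)\}$;*
3. *$(p,(t,1),p')$, where $p=(u,v)\succeq p'=(u',v')$ are opinions, $s\in[0,1]$ satisfies $s*u\le u'$ and $s*v'\le v$, and $t=\max\{s,v*u'\}$.*

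*Proof.* For (1), take a preference on two alternatives and duplicate one of them.

For (2), use the ranking $z,x,y$ or the ranking $y,z,x$. Give degree $1$ to the comparisons which agree with the ranking and degree $\eta$ to the others. The result is min-transitive, hence $T$-transitive.

For (3), transitivity amounts to the six inequalities
$$u*t\le u',\quad u'*1\le u,\quad v*u'\le t,\quad t*v'\le v,\quad v'*u\le1,\quad1*v\le v'.$$
The first and fourth hold both with $s$ and with $v*u'$ in place of $t$. The others are immediate. ∎

We also need some elementary properties of continuous t-norms.

**Lemma 3.3.** *Let $T$ be continuous.*

1. *$\nu*a=\min\{\nu,a\}$ for all $a$.*
2. *If $a,b\notin Z$, then $a*b\notin Z$. If $a\notin Z$ and $b\in Z$, then $a*b=b$.*
3. *For every $s\in Z$ there is $\delta>0$ such that $a\le b+\delta$ implies $s*a\le b$, for all $a,b\in[0,1]$.*

*Proof.* The product $a*b$ is at least the square of $\min\{a,b\}$, which gives the first claim in (2). Hence $a*a\ge\nu$ for all $a>\nu$. By continuity $\nu*\nu=\nu$, an equality that is trivial when $\nu=1$.

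If $a\le\nu$, continuity gives $a=\nu*b$ for some $b$, so $\nu*a=a$. If $a\ge\nu$, then $\nu=\nu*\nu\le\nu*a\le\nu$. This proves (1). If $a\notin Z$ and $b\in Z$, then $b\le\nu\le a$, so $b=\nu*b\le a*b\le b$.

For (3), choose $a_0>0$ with $s*a_0=0$. We have $s*a<a$ for every $a>0$, since iterating $s*a=a$ would give $a=0$. Take for $\delta$ the minimum of $a-s*a$ on $[a_0,1]$. ∎

## 4 Aggregating connected preferences

We begin by showing that an Arrovian function treats all pairs of alternatives alike. Neutrality results for subfamilies of models appear in [6, 16]. Operations and inequalities on $C^N$ are understood coordinatewise, and we write $p_i=(u_i,v_i)$ and $p'_i=(u'_i,v'_i)$.

**Proposition 4.1.** *Let $f$ be Arrovian. There is a function $F:C^N\to[0,1]$ such that $f(\mathbf R)(x,y)=F((R_i[x,y])_i)$ for all $\mathbf R$ and all $x\ne y$. It has the following properties.*

1. *$S(F(\mathbf p),F(\bar{\mathbf p}))=1$.*
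2. *If every $(p_i,q_i,r_i)$ is a triangle, then $F(\mathbf p)*F(\mathbf q)\le F(\mathbf r)$.*
3. *If $\mathbf p\succeq\mathbf p'$, then $F(\mathbf p)\ge F(\mathbf p')$.*
4. *$\inf_iu_i\le F(\mathbf p)\le\sup_iu_i$.*
5. *If $\mathbf p\succeq\mathbf p'$, and $s_i*u_i\le u'_i$ and $s_i*v'_i\le v_i$ for all $i$, then $F(\mathbf p)*F(((s_i,1))_i)\le F(\mathbf p')$.*

*Proof.* By IIA and Lemma 3.1, each ordered pair $x\ne y$ has its own function $F_{xy}:C^N\to[0,1]$. Consider a profile which realizes the triangles $(p_i,(1,1),p_i)$ on $x,y,z$. By unanimity, society is indifferent between $y$ and $z$. Transitivity then gives $F_{xy}(\mathbf p)=F_{xz}(\mathbf p)$ and $F_{yx}(\bar{\mathbf p})=F_{zx}(\bar{\mathbf p})$. Any two ordered pairs of distinct alternatives are linked by changing one entry at a time, so all these functions coincide.

Properties (1) and (2) express the connectedness and transitivity of the social preference.

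For (3), realize the triangles of Lemma 3.2(3) with $s=0$. Every individual has $R_i(z,y)=1$, so $f(\mathbf R)(z,y)=1$. Hence $f(\mathbf R)(x,y)\ge f(\mathbf R)(x,z)$.

For (4), observe that $(\sup_ju_j,v_i)\succeq p_i\succeq(\inf_ju_j,1)$, where all three pairs are opinions. Now apply (3) and unanimity.

For (5), Lemma 3.2(3) provides triangles $(p_i,(t_i,1),p'_i)$ with $t_i\ge s_i$. Apply (2) and then (3). ∎

We define the *power* $\gamma(A)$ of a coalition $A$ as the value of $F$ when the members of $A$ hold $(1,1)$ and everybody else holds $(0,1)$. The function $\gamma$ is non-decreasing, and $\gamma(\emptyset)=0$. This single profile determines how decisive the coalition is.

**Proposition 4.2.** *Let $f$ be Arrovian. A non-empty coalition $A$ is $\alpha$-decisive if and only if $\alpha\le\gamma(A)$.*

*Proof.* If $A$ is $\alpha$-decisive, the profile which defines $\gamma(A)$ gives $\alpha*1\le\gamma(A)$.

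Conversely, let $\mathbf p,\mathbf q\in C^N$ agree on $A$. Let $\mathbf p'$ agree with them on $A$ and equal $(0,1)$ elsewhere. Apply Proposition 4.1(5), with $s_i=1$ on $A$ and $s_i=0$ elsewhere, and then Proposition 4.1(3). We obtain
$$\gamma(A)*F(\mathbf p)\le F(\mathbf p')\le F(\mathbf q).\tag{4.1}$$
Given $\mathbf p$, choose $\mathbf q$ by letting all individuals outside $A$ copy one member of $A$. By Proposition 4.1(4), $\inf_{i\in A}u_i\le F(\mathbf q)\le\sup_{i\in A}u_i$. Inequality (4.1), and the same inequality with $\mathbf p$ and $\mathbf q$ exchanged, show that $A$ is $\gamma(A)$-decisive. ∎

The next proposition is the pivotal step.

**Proposition 4.3.** *Let $f$ be Arrovian, let $A_1,\dots,A_m$ be a partition of $N$, and put $M=\max_j\gamma(A_j)$.*

1. *If $f$ is continuous, then $M\ge\kappa$.*
2. *If $T$ is continuous, then $M\ge\min\{\kappa,\nu\}$.*

*Proof.* Define a path of opinions by
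$$\pi(\theta)=\begin{cases}(1,0)&\text{if }\theta\le0,\\(1,\theta)&\text{if }0\le\theta\le1,\\(2-\theta,1)&\text{if }1\le\theta\le2,\\(0,1)&\text{if }\theta\ge2.\end{cases}$$
For $\tau\in[0,2m]$, let $\mathbf q^\tau$ assign $\pi(\tau-2j+2)$ to the members of $A_j$. The blocks thus reverse their opinions one after another. The function $\varphi(\tau)=F(\mathbf q^\tau)$ is non-increasing, with $\varphi(0)=1$ and $\varphi(2m)=0$. We claim that
$$\text{if }\varphi\text{ takes the value }a\text{ and }S(a,b)<1,\text{ then }M\ge a*b.\tag{4.2}$$

Let $\mathbf q=\mathbf q^\tau$ satisfy $F(\mathbf q)=a$. By Proposition 4.1(1), $F(\bar{\mathbf q})>b$. There is a block $A_j$ outside which every $q_i$ is $(1,0)$ or $(0,1)$. By Lemma 3.2, $(q_i,\bar q_i,(1,1))$ is a triangle for $i\in A_j$, and $(q_i,\bar q_i,(0,1))$ is a triangle for $i\notin A_j$. Therefore
$$\gamma(A_j)\ge F(\mathbf q)*F(\bar{\mathbf q})\ge a*b,$$
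which proves (4.2).

The profiles obtained from $\mathbf q^\tau$ through Lemma 3.1 depend continuously on $\tau$. So, if $f$ is continuous, $\varphi$ takes every value in $[0,1]$, and (1) follows.

Now let $T$ be continuous. We show that $\varphi$ takes every value $a\in(0,\nu)$. Otherwise, $\{\varphi>a\}$ and $\{\varphi<a\}$ are complementary non-empty intervals. Let $c$ be the infimum of $\varphi$ on the first and $c'$ its supremum on the second. Then $c'\le a\le c$. Moreover $c'<c$, because one of the intervals contains their common endpoint.

Fix $s\in Z$ and take $\delta$ from Lemma 3.3(3). If $\tau\le\tau'\le\tau+\delta$, the degrees in $\mathbf q^\tau$ and $\mathbf q^{\tau'}$ differ by at most $\delta$. Proposition 4.1(5), with all $s_i=s$, and unanimity give $s*\varphi(\tau)\le\varphi(\tau')$. Taking $\tau$ in the first interval and $\tau'$ in the second, we get $s*c\le c'$. Letting $s$ tend to $\nu$ yields $\min\{\nu,c\}\le c'$. This contradicts $c'<\nu$ and $c'<c$.

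Finally, let $S(a,b)<1$, where we may assume $a\le b$. If $a<\nu$, then (4.2) gives $M\ge a*b$. If $a\ge\nu$, then every $a'<\nu$ satisfies $S(a',b)<1$, so $M\ge a'*b\ge a'*\nu=a'$. In that case $M\ge\nu$. This proves (2). ∎

We can now prove the impossibility half of the classification.

**Theorem 4.4.** *Let $S$ be any t-conorm and let $f$ be Arrovian.*

1. *If $f$ is continuous, then it is $\kappa$-dictatorial, for any t-norm $T$.*
2. *If $T$ is continuous, then $f$ is $\min\{\kappa,\nu\}$-dictatorial.*

*Proof.* Let $\alpha$ be the relevant constant, and call a coalition $B$ *weak* if $\gamma(B)<\alpha$. Subsets of weak coalitions are weak. So, by Proposition 4.3, finitely many weak coalitions never cover $N$. Their complements therefore have the finite intersection property and lie in some ultrafilter. This ultrafilter contains no weak coalition, and all its members are $\alpha$-decisive by Proposition 4.2. ∎

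For the opposite direction, we fix two individuals, called $1$ and $2$. In the following rules, the first sets bounds on each social degree and the second chooses within those bounds.

**Proposition 4.5.** *Let $h,\ell:[0,1]\to[0,1]$, with $h$ non-decreasing and $\ell$ non-increasing. Suppose that, for all $a,b$:*

- *(a) $h(0)=0$, $h(a)\ge a$ and $h(a)*h(b)\le h(a*b)$;*
- *(b) $h(a)*\ell(a*b)\le\ell(b)$;*
- *(c) $S(h(a),\ell(a))=1$;*
- *(d) $\min\{h(a),\ell(b)\}\le a$ whenever $S(a,b)=1$.*

*Then*
$$f(\mathbf R)(x,y)=\min\Big\{h(R_1(x,y)),\ \max\big\{R_2(x,y),\,\ell(R_1(y,x))\big\}\Big\}$$
*defines an Arrovian aggregation function with $D(f)\le\ell(1)$.*

*Proof.* Write $R=f(\mathbf R)$. Reflexivity and IIA are clear. If $R_1[x,y]=(a,b)$ and $R_2(x,y)=a$, then (a) and (d) give
$$R(x,y)=\max\{a,\min\{h(a),\ell(b)\}\}=a.$$
Hence $f$ is unanimous.

For connectedness, let $R_1[x,y]=(u,v)$. There is nothing to prove if $R\ge R_2$ on both $(x,y)$ and $(y,x)$. So suppose that $R(x,y)<R_2(x,y)$. Then $R(x,y)=h(u)$, while $R(y,x)\ge\min\{h(v),\ell(u)\}$. Both $S(h(u),h(v))$ and $S(h(u),\ell(u))$ equal $1$, by (a) and (c).

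For transitivity, put $w=R(x,y)*R(y,z)$. By (a), $w\le h(R_1(x,z))$. In addition, one of the following cases occurs.

- If $R(x,y)\le R_2(x,y)$ and $R(y,z)\le R_2(y,z)$, then $w\le R_2(x,z)$.
- If $R(x,y)\le\ell(R_1(y,x))$, then the transitivity of $R_1$ and (b) give
$$w\le\ell\big(R_1(y,z)*R_1(z,x)\big)*h(R_1(y,z))\le\ell(R_1(z,x)).$$
- If $R(y,z)\le\ell(R_1(z,y))$, then in the same way
$$w\le h(R_1(x,y))*\ell\big(R_1(z,x)*R_1(x,y)\big)\le\ell(R_1(z,x)).$$

In each case $w\le R(x,z)$.

Finally, $\gamma(\{2\})=0$ and $\gamma(N\smallsetminus\{2\})=\ell(1)$. Every ultrafilter contains one of these two coalitions, so $D(f)\le\ell(1)$ by Proposition 4.2. ∎

**Theorem 4.6.** *Let $T$ be a continuous t-norm and $S$ a t-conorm. Then*
$$\inf\{D(f):f\text{ is Arrovian and continuous}\}=\kappa.$$
*If $S$ is closed, or $\nu=0$, or $\kappa\le\nu$, then also*
$$\inf\{D(f):f\text{ is Arrovian}\}=\min\{\kappa,\nu\}.$$

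The second formula thus covers all pairs of continuous connectives. It also covers every t-conorm when $T$ is the minimum, the product or $T_L$.

*Proof.* The lower bounds are Theorem 4.4. For the upper bounds, let
$$\sigma(a)=\inf\{b:S(a,b)=1\}.$$
This function is non-increasing, with $\sigma(0)=1$ and $\sigma(1)=0$. Since $S(a,b)<1$ for $b<\sigma(a)$, continuity of $T$ gives
$$a*\sigma(a)\le\kappa.\tag{4.3}$$

*Continuous functions.* Let $\varepsilon>0$. Choose $\delta>0$ so that raising both arguments of $T$ by at most $\delta$ raises its value by at most $\varepsilon$. Put $\sigma=1$ on the negative reals, and define
$$g(a)=\min\Big\{1,\ \delta+\frac1\delta\int_{a-\delta}^a\sigma(t)\,dt\Big\}.$$
The function $g$ is continuous and non-increasing. Either $g(a)=1$ or $g(a)>\sigma(a)$, so $S(a,g(a))=1$. With $a'=\max\{0,a-\delta\}$, we have $g(a)\le\sigma(a')+\delta$. Hence (4.3) gives $a*g(a)\le\kappa+\varepsilon$.

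Take $h(a)=a$ and
$$\ell(b)=\max_{s\in[0,1]}\,s*g(s*b).$$
Then $\ell$ is continuous and non-increasing. Conditions (a) and (d) of Proposition 4.5 are trivial, and (c) holds because $\ell\ge g$. Condition (b) holds because
$$a*\ell(a*b)=\max_s\,(s*a)*g((s*a)*b)\le\ell(b).$$
We obtain a continuous Arrovian function with $D(f)\le\ell(1)\le\kappa+\varepsilon$. This proves the first formula, and also the second when $\kappa\le\nu$.

*Arbitrary functions.* Suppose that $S$ is closed or $\nu=0$. Put $h(a)=a$ for $a\in Z$ and $h(a)=1$ otherwise. By Lemma 3.3(2), $h(a*b)=h(a)*h(b)$, so (a) holds. Define the non-increasing function
$$\ell(b)=\sup_{s\in[0,1]}\,h(s)*\sigma(h(s*b)).$$
Continuity of $T$ gives (b):
$$h(a)*\ell(a*b)=\sup_s\,h(s*a)*\sigma(h(s*a*b))\le\ell(b).$$

For (c), we have $\ell(a)\ge\sigma(h(a))$ and $S(h(a),\sigma(h(a)))=1$. The last equality follows from closedness or, when $\nu=0$, from $h(a)\in\{0,1\}$.

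Condition (d) is trivial for $a\in Z$. Let $a\notin Z$ and $S(a,b)=1$. In the supremum defining $\ell(b)$, a term with $s\in Z$ is at most $s<a$. A term with $s\notin Z$ equals $\sigma(h(b))\le\sigma(b)\le a$. Thus $\ell(b)\le a$.

Proposition 4.5 and (4.3) now give an Arrovian function with
$$D(f)\le\ell(1)=\sup_{s\in Z}\,s*\sigma(s)\le\min\{\kappa,\nu\}.\qquad∎$$

**Remark 4.7.** For the minimum or the product, the last function has a simple description. On each pair, society adopts the opinion of individual $1$ if it is $(1,0)$ or $(0,1)$, and that of individual $2$ otherwise. Since it always adopts somebody's opinion, it satisfies both Pareto axioms of [16]. Yet each of the two individuals can have a strict preference reversed. Taking $S=\max$, we see that Proposition 4.2, Theorem 4.9 and Corollary 4.11 of [16], which are stated for all t-norms, need an additional hypothesis. We have not used those results.

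We turn to finite societies. Recall that a t-norm is *strict* if it is continuous and strictly increasing on $(0,1]^2$, as the product is. Such a t-norm has $\nu=0$. Part (3) below shows that the bound $\kappa$ nevertheless holds for discontinuous functions, away from the degree $0$.

**Corollary 4.8.** *Let $N$ be finite and let $f$ be Arrovian.*

1. *If $T=T_L$, there is $k\in N$ with $|f(\mathbf R)(x,y)-R_k(x,y)|\le1-\kappa$ for all $\mathbf R,x,y$. No smaller constant works for all Arrovian functions.*
2. *If $T$ and $f$ are continuous and $S$ has no 1-divisors, there is $k\in N$ with $f(\mathbf R)=R_k$ for all $\mathbf R$.*
3. *If $T$ is strict, there is $k\in N$ such that $\kappa*R_k(x,y)\le f(\mathbf R)(x,y)$ and $\kappa*f(\mathbf R)(x,y)\le R_k(x,y)$ whenever all the degrees $R_i(x,y)$ and $R_i(y,x)$ are positive.*

*Proof.* Ultrafilters on $N$ are principal. In (1) we have $\nu=1$, and in (2) we have $\kappa=1$. So both parts follow from Theorems 4.4 and 4.6.

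For (3), fix $\eta\in(0,1)$. Let $\gamma_\eta(k)$ be the value of $F$ when $k$ holds $(1,1)$ and the others hold $(\eta,1)$. Use the path of Proposition 4.3 for the partition into singletons, replacing each degree $w$ by $\max\{w,\eta\}$. Now $\varphi$ decreases from $1$ to $\eta$.

For every $s<1$, the function $a-s*a$ has a positive minimum on $[\eta,1]$. Use this minimum as $\delta$ in the proof of Proposition 4.3. An omitted value of $\varphi$ would give $c'<c$ with $s*c\le c'$ for all $s<1$, which is impossible. Hence $\varphi$ takes every value in $[\eta,1]$.

The proof of (4.2), with Lemma 3.2(2) for this $\eta$, gives $\max_k\gamma_\eta(k)\ge a*b$ whenever $S(a,b)<1$ and $a\ge\eta$. Each $\gamma_\eta(k)$ is non-decreasing in $\eta$, and $N$ is finite. Letting $\eta$ tend to $0$, we find one $k$ with $\gamma_\eta(k)\ge\kappa$ for all $\eta$.

Finally, let $\mathbf p$ and $\mathbf q$ agree at $k$ and have all their degrees at least $\eta$. The proof of (4.1), with $p'_i=(\eta,1)$ and $s_i=\eta$ for $i\ne k$, gives $\gamma_\eta(k)*F(\mathbf p)\le F(\mathbf q)$. Apply this in both directions, taking $q_i=p_k$ for all $i$. ∎

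It remains to describe the models with $\kappa=0$. For continuous $T$, the associated negation is $\neg a=\max\{b:a*b=0\}$. We say that $f$ has *influence at most $\varepsilon$* if changing the preference of one individual never changes a social degree by more than $\varepsilon$.

**Theorem 4.9.** *Let $T$ be continuous and $S$ closed. The following are equivalent.*

1. *$\kappa=0$.*
2. *The law of excluded middle holds: $S(a,\neg a)=1$ for all $a$.*
3. *For every $\varepsilon>0$, some finite society has an Arrovian function with influence at most $\varepsilon$.*

*In that case, every sufficiently large finite society has such a function which is also continuous and invariant under permutations of the individuals.*

*Proof.* (1)⇒(2). If $b>\neg a$, then $a*b>0$, so $S(a,b)=1$. Closedness gives $S(a,\neg a)=1$, which is trivial when $\neg a=1$.

(2)⇒(3). If $\nu<1$, Lemma 3.3(2) gives $\neg a=0$ for $a\in(\nu,1)$, contrary to (2). So every $a<1$ is nilpotent. A continuous t-norm with this property is isomorphic to $T_L$ [12, Chapter 5]. That is, there is an increasing homeomorphism $\psi$ of $[0,1]$ with $\psi(a)*\psi(b)=\psi(T_L(a,b))$.

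Let $|N|=n$ and $c_j=\psi(j/n)$. Then $c_{|A|}*c_{|B|}\le c_{|A\cap B|}$ and $\neg c_j=c_{n-j}$. Consider the Sugeno integral [18]
$$R(x,y)=\max_{\emptyset\ne A\subseteq N}\min\Big\{c_{|A|},\ \min_{i\in A}R_i(x,y)\Big\}.$$
The relation $R$ is reflexive. The map $\mathbf R\mapsto R$ is continuous, unanimous and symmetric in the individuals, and it satisfies IIA.

For transitivity, let $A$ and $B$ attain the maxima for $(x,y)$ and $(y,z)$. Then $R(x,y)*R(y,z)$ is at most $c_{|A\cap B|}$, and it is at most $R_i(x,z)$ for every $i\in A\cap B$. If $A\cap B=\emptyset$, it equals $0$. In either case it is at most $R(x,z)$.

For connectedness, let $R[x,y]=(a,b)$, and put $A=\{i:R_i(x,y)>a\}$ and $B=\{i:R_i(y,x)>b\}$. Then $c_{|A|}\le a$ and $c_{|B|}\le b$. If some $i$ lies outside $A\cup B$, the connectedness of $R_i$ gives $S(a,b)=1$. Otherwise $b\ge c_{n-|A|}=\neg c_{|A|}$, and (2) gives $S(a,b)=1$.

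Deleting one individual from a maximizing coalition shows that the influence is at most $\max_j(c_j-c_{j-1})$. This tends to $0$ as $n$ grows.

(3)⇒(1). Suppose that $S(a,b)<1$ and $a*b>0$. By closedness, $S(a+\varepsilon,b)<1$ for some $\varepsilon>0$. Take a function as in (3), and switch the individuals one at a time from $(1,0)$ to $(0,1)$. At some stage $\mathbf q$ we have $a\le F(\mathbf q)\le a+\varepsilon$, and so $F(\bar{\mathbf q})>b$. Every $(q_i,\bar q_i,(0,1))$ is a triangle. Hence $0=\gamma(\emptyset)\ge F(\mathbf q)*F(\bar{\mathbf q})\ge a*b$, a contradiction. ∎

## 5 Strongly Paretian aggregation

In this section we drop unanimity and use the axioms of [16]. We take $T=T_L$ and Orlovsky's strict preference [14],
$$P_R(x,y)=\max\{0,R(x,y)-R(y,x)\}.$$
A function $f$ is *strongly Paretian* if $P_{f(\mathbf R)}(x,y)\ge\inf_{i\in N}P_{R_i}(x,y)$ for all $\mathbf R,x,y$. Proposition 4.1 is no longer available, so a different argument is needed. We put $\rho=1-\kappa$.

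**Theorem 5.1.** *Let $T=T_L$, and let $S$ be a t-conorm with $\rho<1/3$. If $f$ satisfies IIA and is strongly Paretian, there is an ultrafilter $\mathfrak U$ on $N$ such that*
$$P_{f(\mathbf R)}(x,y)\ge\inf_{i\in A}P_{R_i}(x,y)-2\rho$$
*for all $A\in\mathfrak U$ and all $\mathbf R,x,y$. If $\rho>0$, the error $2\rho$ cannot be replaced by a number smaller than $\rho/2$.*

*Proof.* For the profile under consideration, write $d(x,y)=1-f(\mathbf R)(x,y)$. Transitivity is the triangle inequality for $d$. If $(u,v)$ is an opinion and $S(a,b)<1$, then $u>a$ or $v>b$. Hence $\max\{u,v\}\ge\kappa$, and so
$$\min\{d(x,y),d(y,x)\}\le\rho.\tag{5.1}$$
For $t\in(0,1]$, call a coalition $A$ *$t$-strong on $(x,y)$* if $d(x,y)\le\rho$ when $R_i[x,y]=(1,1-t)$ on $A$ and $R_i[x,y]=(0,1)$ elsewhere.

*Step 1.* Let $x,y,z$ be distinct, and let $A$ be $t$-strong on $(z,y)$ or on $(x,z)$. Suppose that $t\le r\le1$ and $P_{R_i}(x,y)\ge r$ for all $i\in A$. We claim that
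$$d(y,x)\ge r-\rho\qquad\text{and}\qquad d(y,x)-d(x,y)\ge r-2\rho.\tag{5.2}$$
Transposing all individual and social preferences preserves the axioms and exchanges the two cases. So assume that $A$ is $t$-strong on $(z,y)$.

By IIA, we may choose the opinions which involve $z$. For $i\in A$, put $R_i[x,z]=R_i[x,y]$ and $R_i[z,y]=(1,1-t)$. Lemma 3.2(3) allows this, with $p'=p$ and $s=1-t$, because $R_i(y,x)\le1-t$. For $i\notin A$, put $R_i[x,z]=R_i[y,z]=(1,0)$.

Then $d(z,y)\le\rho$, and the strong Pareto property gives $d(z,x)-d(x,z)\ge r$. The triangle inequality gives $d(y,x)\ge d(z,x)-\rho$ and $d(x,y)\le d(x,z)+\rho$. This proves (5.2).

If $t>2\rho$, then (5.2) with $r=t$, together with (5.1), shows that $A$ is $t$-strong on $(x,y)$. So, for such $t$, a coalition which is $t$-strong on one pair is $t$-strong on all pairs. We then simply call it $t$-strong.

*Step 2.* Let $\mathfrak U$ be the family of $1$-strong coalitions. By (5.1), it contains $A$ or $N\smallsetminus A$ for every $A$. Suppose that $A_1,A_2,A_3\in\mathfrak U$ have empty intersection. There is a profile of crisp rankings in which $A_1$ prefers $x$ to $y$, $A_2$ prefers $y$ to $z$, and $A_3$ prefers $z$ to $x$. By (5.1) and (5.2),
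$$1-\rho\le d(y,x)\le d(y,z)+d(z,x)\le2\rho,$$
contrary to $\rho<1/3$. Thus any three members of $\mathfrak U$ intersect.

In particular $\emptyset\notin\mathfrak U$. If $A,B\in\mathfrak U$ and $V\supseteq A\cap B$, then $N\smallsetminus V\notin\mathfrak U$, so $V\in\mathfrak U$. Hence $\mathfrak U$ is an ultrafilter.

*Step 3.* Let $A$ be $t$-strong, and let $t'>2\rho$ satisfy $t/2\le t'\le t$. Put $r=\min\{1,2t'\}$, so that $r\ge t$ and $r>3\rho$. Give the members of $A$ the preference with
$$R_i[x,z]=R_i[z,y]=(1,1-t'),\qquad R_i[x,y]=(1,1-r).$$
It is $T_L$-transitive because $t'\le r\le2t'$. Give everybody else the crisp ranking $y,z,x$. By (5.2),
$$d(y,z)+d(z,x)\ge d(y,x)\ge r-\rho>2\rho.$$
By (5.1), either $d(z,y)\le\rho$ or $d(x,z)\le\rho$. So $A$ is $t'$-strong.

By iteration, every $A\in\mathfrak U$ is $t$-strong for all $t\in(2\rho,1]$. Given $\mathbf R,x,y$, let $r=\inf_{i\in A}P_{R_i}(x,y)$. If $r>2\rho$, then (5.2) with $t=r$ gives the required inequality. Otherwise that inequality is trivial.

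*Step 4.* For the last assertion, let $\kappa<\kappa'<1$. Take $h(a)=a$ and $\ell(b)=\min\{1,1+\kappa'-b\}$ in Proposition 4.5. Condition (b) holds because $\ell(a*b)\le\ell(b)+1-a$. Condition (c) holds because either $\ell(a)=1$ or $a*\ell(a)=\kappa'>\kappa$. If $R_i[x,y]=(u_i,v_i)$, the social opinion is
$$\Big(\min\{u_1,\max\{u_2,1+\kappa'-v_1\}\},\ \ \min\{v_1,\max\{v_2,1+\kappa'-u_1\}\}\Big).$$
Each of the three terms in the first coordinate exceeds the matching term in the second by at least $\min\{u_1-v_1,u_2-v_2\}$. So this function is strongly Paretian.

Every ultrafilter contains $\{2\}$ or $N\smallsetminus\{2\}$. The coalition $\{2\}$ requires the error $1$, since individual $1$ can impose the opinion $(0,1)$. If $N\smallsetminus\{2\}$ holds $(1,(1+\kappa')/2)$ and individual $2$ holds $(0,1)$, both social degrees equal $(1+\kappa')/2$. This coalition therefore requires an error of at least $(1-\kappa')/2$. Now let $\kappa'$ tend to $\kappa$. ∎

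The functions of Step 4 are Arrovian, continuous and strongly Paretian, and they satisfy $D(f)\le\kappa'$. Their construction does not use $\rho<1/3$. So, for $T_L$, adding this strong Pareto axiom does not change the values in Theorem 4.6.

## 6 Conclusions

Under IIA and unanimity, we have found the exact degree to which Arrow's theorem holds in every model with continuous connectives. The degree varies gradually with the model. For $T_L$ and the Yager t-conorms, it rises from $0$ at $q=1$, where the arithmetic mean is admissible, towards $1$ as $q\to\infty$. For every finite $q$ there are Arrovian functions which do not copy any individual. When $q$ is large, however, each of them stays uniformly close to one individual in any finite society.

The results also bear on the question in [16] of whether neutrality follows from the axioms. Under IIA and unanimity it does, for every t-norm and every t-conorm (Proposition 4.1).

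Unanimity cannot simply be replaced by the weak Pareto axiom of [16] in Theorem 4.6. For $T=\min$, $S=S_1$ and finite $N$, the function $\frac12(1+\min_iR_i)$ is continuous and weakly Paretian and satisfies IIA. Its degree of dictatorship is $0$, although $\kappa=1/2$. It achieves this by never assigning a degree below $1/2$, even when every individual assigns $0$.

## 7 Future Research

The first bound in Theorem 4.4 holds for every t-norm, but our proof that it is optimal uses the continuity of $T$. The exact values for left-continuous t-norms are not determined here. Nor is the value for discontinuous aggregation functions when $0<\nu<\kappa$ and $S$ is not closed.

In Theorem 5.1, the optimal error lies between $\rho/2$ and $2\rho$. It would be interesting to find it, and to learn how it depends on the definition of strict preference.
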